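# Enumerating Optimal Solutions in Logic-Based Entity Resolution: A Dichotomy for Static Rules and Inequality-Free Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Logic-based entity resolution systems such as ASPen⁺ give access to a whole space of optimal solutions. We study when the maximal solutions of a LACE⁺ specification can be enumerated efficiently. We allow global and local merges, and denial constraints without inequalities, constants or joins on tuple identifiers.

Our main result is a decidable dichotomy over all finite sets of such constraints, for *static* rules, under which merging creates no new candidate pairs. Either the maximal solutions can be enumerated in incremental polynomial time for every static rule set, or some static rule set admits no output-polynomial algorithm unless P = NP. With arbitrary rules, the hard case applies to every such constraint set that can block a merge.

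As a special case, minimal Steiner edge multicuts can be enumerated in incremental polynomial time when requests have at most three terminals. With four terminals, no output-polynomial algorithm exists unless P = NP.

## 1 Introduction

Entity resolution (ER) asks which constants of a database denote the same thing. In the LACE framework (Bienvenu, Cima, and Gutiérrez-Basulto 2022), hard and soft rules propose merges, and denial constraints exclude some of their combinations. LACE⁺ (Bienvenu et al. 2023) adds local merges of value cells to the global merges of objects. Because constraints force choices, a database can have many maximal solutions. The systems ASPen and ASPen⁺ (Xiang et al. 2024; 2025) compute them by answer set programming.

Xiang et al. (2025) present access to this space of solutions as a main difference from earlier systems, and ask whether it can be enumerated efficiently. They study the question experimentally, listing up to 50 solutions. Their complexity results concern the recognition of a single optimal solution, which takes polynomial time for set-based criteria when constraints have no inequalities.

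Easy recognition does not imply easy enumeration. Merges are transitive, so even a two-atom constraint can create minimal conflicts among arbitrarily many merges. Standard methods for conflicts of bounded size therefore do not apply.

We consider *plain* constraints, which have no inequalities, constants or joins on tuple identifiers. Our contributions are as follows.

1. **A dichotomy for static rules** (Theorem 1). One finite configuration, a *switch*, determines the complexity. If the constraints have no switch, a further maximal solution can be found, or ruled out, in time polynomial in the data and the solutions already listed. If they have one, deciding whether a list misses a maximal solution is NP-complete for some static rule set. The existence of a switch is decidable.
2. **Tractable classes** (Corollaries 1–3). A syntactic condition covers multi-relational constraints and certain functional dependencies with composite keys. The algorithm extends to layered specifications, in which merges of one sort trigger merges of another.
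3. **A classification for arbitrary rules** (Theorem 2). If the constraints can block any merge, one recursive soft rule added to static rules makes enumeration hard.

The algorithm uses the solutions already listed as its search space. It first reduces the problem to finding a forest with boundedly many leaves. It then builds this forest edge by edge, with constant-size tuples of listed solutions serving as states. All proofs are given in full in the appendices.

**Related Work.** Bienvenu et al. (2022; 2023) and Xiang et al. (2025) analyse decision problems for LACE and LACE⁺. Burdick et al. (2016) obtain polynomial-delay enumeration for a fragment of their entity-linking language, whose links need not form equivalence relations.

The closest algorithmic result is due to Khachiyan et al. (2008), who enumerate minimal edge multicuts in incremental polynomial time. In our terms, this is the single constraint $\neg R(x,x)$. Kurita and Kobayashi (2020) extend it to node multicuts. They also show that Steiner node multicuts, with unrestricted requests, are at least as hard to enumerate as hypergraph transversals. Osipov and Wahlström (2023) study the parameterized optimization of Steiner and disjunctive multicuts. We know of no earlier classification of the enumeration problem by constraint set.

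We use several established ideas. Choosing one witness for each element of a small set comes from hypergraph dualization (Boros, Gurvich, and Hammer 1998). Progress along a prefix of a target solution resembles proximity search (Conte et al. 2022). Types and amalgams are standard for classes with forbidden homomorphisms (Cherlin, Shelah, and Shi 1999). Our lower bound builds on paths with forbidden pairs (Gabow, Maheshwari, and Osterweil 1976) and on the clock argument of Lawler, Lenstra, and Rinnooy Kan (1980).

## 2 Preliminaries

**Databases.** Each column of a schema holds either *objects* or *values*. Facts carry tuple identifiers (tids), and a *cell* is a value position of a fact.

We group the object columns, and separately the value columns, into *sorts*. Each object occurs in one sort only, while a value may occur in any value column. A sort is *open* or *closed*, and merges take place only within open sorts. The original LACE⁺ setting has one object sort and one value sort, both open.

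**Constraints.** A *plain denial constraint* has the form $\forall\vec x.\neg\varphi(\vec x)$, where $\varphi$ is a conjunction of relational atoms without constants. Each object variable has one sort. Each tid variable occurs once, so we omit tids, as well as quantifiers. Unless stated otherwise, $\Delta$ is a fixed finite set of plain constraints over a fixed sorted schema.

**Structures.** Structures are finite, relational and sorted, and may have isolated elements. We write $B\to B'$ if there is a homomorphism from $B$ to $B'$.

An *edge* joins two distinct elements of the same open sort. For a set $H$ of edges, $B/H$ is obtained by identifying the elements that $H$ connects. A forest is given by its edges, so each of its trees has at least two leaves.

Given structures with distinguished tuples of the same sorts, their *amalgam* $B\oplus B'$ is their disjoint union with corresponding distinguished elements identified.

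**Enumeration.** All bounds refer to data complexity. An algorithm is *output-polynomial* if its total time is polynomial in the sizes of its input and output. It runs in *incremental polynomial time* if, given any list of solutions, it finds another or reports that none exists, in time polynomial in the input and the list.

## 3 LACE⁺ Entity Resolution Framework

We recall what is needed from Bienvenu et al. (2023), and then restate it in terms of graphs.

### 3.1 ER Specifications and Solutions

A specification $\Sigma$ consists of constraints $\Delta$, hard rules ($\Rightarrow$) and soft rules ($\dashrightarrow$). A rule body is a conjunctive query, possibly with similarity atoms. Its head names two objects or two cells to be merged.

Let $E$ and $V$ be equivalence relations on the objects and the cells of a database $D$. The induced database $D_{E,V}$ replaces each object by its class, and the content of each cell by the set of values in its class. A join holds when the sets involved have a common member. A pair is *active* for a rule if the rule body yields it on $D_{E,V}$. Active pairs remain active under further merges.

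*Candidate solutions* arise from the trivial equivalence relations by repeatedly merging active pairs. A *solution* is a candidate solution that satisfies $\Delta$ and merges every pair active for a hard rule. It is *maximal* if no solution strictly contains it.

The maximal solutions are those optimal for the criterion $\mathsf{maxES}$, the default in ASPen⁺. We write $\mathrm{More}(\Sigma)$ for the following problem: given $D$ and a list of maximal solutions, is there a maximal solution outside the list?

**Definition 1.** A specification is *static* if, for every $D$ and every candidate solution $\langle E,V\rangle$, each unmerged pair active for a rule in $D_{E,V}$ is equivalent, componentwise, to a pair active for that rule in $D$.

For example, $\Sigma$ is static if the joins, constants and similarity atoms of its rules involve only closed columns. This includes rules that read the output of an external matcher from a table. The constraints may still couple merges across tables and sorts.

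### 3.2 Static Specifications as Graph Problems

Turn $D$ into a structure $A_D$ as follows. Drop the tids. Replace each value $v$ in an open column by its cell $c$, and add a fact $\mathsf{Val}(c,v)$. Cells have the sort of their column, and values form a closed sort.

Translate the body of each $\delta\in\Delta$ into a query $q_\delta$ in the same way, with a new cell variable for each open value position. Call a structure *inconsistent* if it satisfies some $q_\delta$ after each cell element has been given one additional, fresh value. The fresh values reflect the fact that every cell holds something.

By the join semantics, $D_{E,V}$ satisfies $\Delta$ exactly when $A_D/(E\cup V)$ is consistent. Consistency can be tested in polynomial time. If $m\ge1$ bounds the number of atoms in each $q_\delta$, then:

- **(P1)** If $B\to B'$ and $B'$ is consistent, so is $B$.
- **(P2)** Every inconsistent structure has an inconsistent substructure consisting of at most $m$ facts.

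An *instance* is a structure $A$ with a set $G$ of edges. A set $H\subseteq G$ is *feasible* if $A/H$ is consistent. A *maximal set* is an inclusion-maximal feasible set.

**Proposition 1.**

(a) *For a static $\Sigma$ with constraints $\Delta$, every database can be translated in polynomial time into an instance whose maximal sets correspond bijectively to the maximal solutions.*

(b) *There is a static $\Sigma_\Delta$ with constraints $\Delta$, over a schema extended by columns and relations that $\Delta$ ignores, for which the converse translation exists for every instance.*

## 4 Enumerating Optimal Solutions

### 4.1 Switches

A switch describes a conflict between two choices. The conflict is present when all merges of a forest are made, and disappears when any one of them is withheld.

Let $T$ be a forest on elements of a structure $C$, with each edge oriented from a *tail* to a *head*. Its vertices are called *nodes*, and amalgams are taken over the nodes. Let $g_1\ne g_2$ be edges of $T$. Let $K_1,K_2$ be disjoint nonempty sets of non-nodes, where $K_i$ has the sort of $g_i$, and put $K=K_1\cup K_2$.

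For $L\subseteq K$, obtain $C\langle L\rangle$ from $C$ by identifying each element of $L\cap K_i$ with the tail of $g_i$. There are four ways to identify all of $K_1$ with one end of $g_1$ and all of $K_2$ with one end of $g_2$. Let $\widehat C$ be the amalgam of the four resulting structures.

**Definition 2.** The tuple $(C,T,g_1,g_2,K_1,K_2)$ is a *switch* for $\Delta$ if:

- **(S1)** $C\langle K\rangle/T$ is inconsistent;
- **(S2)** $\big(\bigoplus_{x\in K}C\langle K-x\rangle\big)/T$ is consistent;
- **(S3)** $\widehat C/(T-g)$ is consistent for every $g\in T$.

**Example 1.** Take one open object sort, $T=\{g_1,g_2\}$ with $g_1=uv$ and $g_2=vw$, and $K_1=\{a\}$, $K_2=\{b\}$. The single fact $R(u,a,b,w)$ gives a switch for $\neg R(x,x,x,x)$.

The facts $\mathit{Minor}(u)$, $\mathit{Parent}(b,a)$ and $\mathit{Adult}(w)$ give a switch for
$$\neg(\mathit{Minor}(x)\wedge \mathit{Parent}(x,y)\wedge \mathit{Adult}(y)).$$
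For (S3), note that without $g_1$ the class of $u$ has no child, and without $g_2$ the class of $w$ has no parent.

### 4.2 The Dichotomy

**Theorem 1.** *Let $\Delta$ be a finite set of plain denial constraints over a sorted schema.*

1. *If $\Delta$ has no switch, the maximal solutions of every static specification with constraints $\Delta$ can be enumerated in incremental polynomial time.*
2. *If $\Delta$ has a switch, $\mathrm{More}(\Sigma_\Delta)$ is NP-complete. The maximal solutions of the static specification $\Sigma_\Delta$ then cannot be enumerated in output-polynomial time unless P = NP.*
3. *It is decidable whether $\Delta$ has a switch.*

*Proof sketch.* For the upper bound, take a minimal feasible set $S$ contained in no listed solution. For every $f\in S$, some listed solution $P_f$ contains $S-f$.

If $S$ has many leaves, we find a new solution by intersecting boundedly many $P_f$ and removing boundedly many cuts. Otherwise, boundedly many $P_f$ confine the paths of $S$ to disjoint regions. In the absence of a switch, the regions interact only through a constant amount of information. We can therefore grow $S$ edge by edge while keeping polynomially many partial forests.

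For the lower bound, we stretch $g_1$ and $g_2$ into chains that encode the variables and clauses of a formula. Both chains can be connected exactly when the formula is satisfiable. The difficulty is to keep the number of other solutions polynomial, which we achieve by an extremal choice of switch. ∎

Solutions optimal for the cardinality criteria $\mathsf{maxEC}$ and $\mathsf{maxSC}$ are maximal. In the first case of Theorem 1, they can thus be computed in time polynomial in the data and the number of maximal solutions. The same holds for the certain and possible merges.

### 4.3 Tractable Constraints

Call a variable of a constraint an *open join* if it occurs at least twice, at least once in an open column.

**Corollary 1.** *Suppose that in each constraint of $\Delta$:*

(i) *no two open joins occur in the same open sort;*

(ii) *every open join occurs at most three times, and at most one occurs three times.*

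*Then $\Delta$ has no switch. Enumeration for static specifications remains in incremental polynomial time if the constraints also contain inequalities between variables that occur only in closed columns.*

**Example 2.** Bienvenu et al. (2023) forbid a conference chair from writing a paper at that conference:
$$\neg(\mathit{Paper}(p,t,c,a)\wedge \mathit{Wrote}(a,p)).$$
Corollary 1 applies when paper and author identifiers form different sorts. It also applies to functional dependencies whose right-hand side is closed and whose open left-hand columns have distinct sorts. Any number of these constraints may be combined.

Given a graph and a family of vertex sets called *requests*, a *Steiner edge multicut* is an edge set whose removal leaves no request inside one component. For requests of size at most $r$, the minimal multicuts are the complements of the maximal sets for the $r$-ary constraint $\neg R(x,\dots,x)$. Theorem 1, Corollary 1 and Example 1 give the exact threshold.

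**Corollary 2.** *Minimal Steiner edge multicuts can be enumerated in incremental polynomial time for requests of size at most three. For size at most four, no output-polynomial algorithm exists unless P = NP.*

### 4.4 Beyond Static Rules

Call a specification *layered* if its open sorts can be divided into ordered layers so that:

- the hard rules join, compare and fix only closed columns;
- a soft rule that merges in layer $i$ uses joins, constants and similarity atoms only on closed columns and columns of lower layers;
- $\Delta=\bigcup_i\Delta_i$, where every open column joined in $\Delta_i$ belongs to layer $i$.

**Corollary 3.** *The maximal solutions of a layered specification with plain constraints can be enumerated in incremental polynomial time if no $\Delta_i$ has a switch.*

Some restriction on the rules is necessary. Call $\Delta$ *inert* if identifying two elements of an open sort never makes a consistent structure inconsistent.

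**Theorem 2.** *Let $\Delta$ be a finite set of plain denial constraints. If $\Delta$ is inert, every specification with constraints $\Delta$ has at most one maximal solution on each database, computable in polynomial time. Otherwise, adding one soft rule and one table to $\Sigma_\Delta$ gives a specification $\Sigma$ for which $\mathrm{More}(\Sigma)$ is NP-complete, even for lists of length one.*

## 5 Conclusions

For plain constraints and static rules, efficient enumeration is governed by one decidable obstruction, and the same criterion covers global and local merges. With unrestricted rules, only inert constraints guarantee efficient enumeration, unless P = NP.

The degree of our polynomial depends on $\Delta$ and is large, and the algorithm has not been implemented. We do not know whether polynomial delay is possible in all tractable cases. Inequalities are treated only through the sufficient condition of Corollary 1. In particular, functional dependencies whose right-hand sides are merged locally remain outside the classification.

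## A Preliminary Results

We use three published results:

- The minimal edge sets separating two given vertices of a connected graph can be listed with polynomial delay (Provan and Shier 1996).
- 3SAT is NP-complete when each variable occurs at most four times (Tovey 1984).
- Maximal solutions can be recognized in polynomial time when constraints have no inequalities (Bienvenu et al. 2023, Theorem 2). Hence $\mathrm{More}(\Sigma)$ is in NP for plain constraints.

**Proof of Proposition 1.** (a) Let $M_h$ and $M_s$ be the pairs active in $D$ for hard and soft rules. Since $\Sigma$ is static, the candidate solutions are the equivalence relations generated by subsets of $M_h\cup M_s$. The hard rules hold exactly when $M_h$ is merged. Take $A=A_D/M_h$, and let $G$ be the image of $M_s$ without loops.

(b) For each open object sort, add a table $L$ and the rule $L(x,y)\dashrightarrow\mathsf{EqO}(x,y)$. For each open value sort, add an auxiliary relation with one column of that sort. Give the original and auxiliary relations a closed key column. For each pair of columns of the same open value sort, add two tables of key pairs. One is read by a hard rule and the other by a soft rule, which merge the cells so addressed. This specification is static.

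Given $(A,G)$, create the following tuples, all with distinct keys:

- one tuple for each fact other than a $\mathsf{Val}$ fact, with fresh values in its open value columns;
- an auxiliary tuple with value $v$ for each fact $\mathsf{Val}(c,v)$;
- an auxiliary tuple with a fresh value for each cell element $c$.

Link all cells representing the same $c$ by hard rules, and record $G$ in the soft tables. After the hard merges, the part visible to $\Delta$ is $A$ with some fresh values added to each cell element, apart from irrelevant isolated elements. Any positive number of fresh values is homomorphically equivalent to one. Thus the feasible sets are unchanged. ∎

Fix $\ell\ge2$ bounding the number of elements in $m$ facts. A *circuit* is a minimal infeasible edge set.

**Lemma 1.** *Every circuit $Q$ is a forest. One can compute at most $\ell$ elements, called terminals, that include all leaves of $Q$ and have the following property: every edge set that connects all terminal pairs connected by $Q$ is infeasible.*

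*Proof.* By (P2), at most $m$ facts of $A$ have an inconsistent image in $A/Q$. Take their elements as terminals. The stated property follows from (P1). By minimality, $Q$ is a forest whose leaves are terminals. ∎

The *type* of $B$ over a tuple $\bar z$ is the set of pairs $(B_0,\bar y)$, up to isomorphism, such that:

- $B_0$ has at most $m$ facts, and each of its elements occurs in a fact or in $\bar y$;
- some homomorphism $B_0\to B$ sends $\bar y$ to $\bar z$.

Tuples may have repetitions, so the type records which entries of $\bar z$ coincide. It also determines the type over any tuple formed from entries of $\bar z$. For tuples of bounded length there are boundedly many types, each computable in polynomial time.

**Lemma 2.** *If $B$ and $B'$ have the same type over their distinguished tuples, then $B\oplus C$ is consistent exactly when $B'\oplus C$ is. If $B$ is also consistent, then so is $B\oplus B'$.*

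*Proof.* Suppose $B\oplus C$ is inconsistent. By (P2), so is $B_0\oplus C$, for a substructure $B_0$ of $B$ consisting of at most $m$ facts and the distinguished tuple. Equality of types gives $B_0\oplus C\to B'\oplus C$. The converse is symmetric. For the last statement, take $C=B$ and use $B\oplus B\to B$. ∎

## B Proof of Theorem 1: Upper Bound

Fix an instance $(A,G)$ and a list $\mathcal L$ of maximal sets. An edge set is *covered* if a member of $\mathcal L$ contains it. It is *new* if it is feasible and not covered.

The list is incomplete exactly when a new set exists, and a new set extends greedily to an unlisted maximal set. Our algorithm *tests* polynomially many sets for being new. We show that some test succeeds whenever a new set exists.

Write $x\sim_P y$ if $P$ connects $x$ and $y$. A maximal set $P$ is *closed*: it contains every edge $xy\in G$ with $x\sim_P y$.

Let $S$ be a minimal new set. For every $f\in S$, choose $P_f\in\mathcal L$ containing $S-f$. Then $f\notin P_f$, so $P_f$ separates the ends of $f$. In particular, $S$ is a forest. Call $S$ *thin* if it has fewer than $\ell(\ell+2)$ trees, each with at most $\ell$ leaves.

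### B.1 Forests That Are Not Thin

**Lemma 3.** *For every $\Delta$, there is a polynomial-time search that finds a new set whenever some minimal new set is not thin.*

*Proof.* Try all $F\subseteq G$ of size $\ell+1$ or $\ell(\ell+2)$, and all choices of $P_f\in\mathcal L$, for $f\in F$, with $P_f\cap F=F-f$. Test
$$G_F=\bigcap_{f\in F}(P_f+f).$$
Since $G_F-f\subseteq P_f$, each $f\in F$ is a bridge of $G_F$, and every circuit in $G_F$ contains $F$. If $F\subseteq S$ and the $P_f$ are those chosen for a minimal new set $S$, then $S\subseteq G_F$.

*Case 1: a tree of $S$ has more than $\ell$ leaves.* Let $F$ consist of $\ell+1$ of its pendant edges. Their inner ends are connected in $G_F\setminus F$, so the outer sides of these bridges in $G_F$ are pairwise disjoint. A circuit would have a leaf in each outer side, contrary to Lemma 1. So $G_F$ is feasible, and hence new.

*Case 2: $S$ has at least $\ell(\ell+2)$ trees.* Whenever $F$ consists of $\ell(\ell+2)$ vertex-disjoint edges, the search runs the following procedure, starting from $H=G_F$. It maintains $F\subseteq H\subseteq G_F$.

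If $H$ is feasible, test it and return. Otherwise, compute a circuit $Q\subseteq H$ and its terminals.

The forest $Q$ is a union of fewer than $\ell$ paths, so one such path $\pi$ contains at least $\ell+2$ edges of $F$. Delete the edges of $F\cap\pi$ from $H$. The segments of $\pi$ between consecutive deleted edges lie in at least $\ell+1$ distinct components. Choose one such component $W$ without a terminal.

In $H$, the component $W$ is attached only by two bridges $f,f'\in F$, at vertices $u\ne w$. Each edge of $Q$ lies on a path between terminals. Hence $Q\cap W$ is just the segment of $\pi$ from $u$ to $w$, and $W$ contains no edge of $F$.

List the minimal $u$–$w$ cuts $\beta$ of $W$, stopping after $|\mathcal L|+1$ of them. For each, put
$$Q_\beta=(Q\setminus W)\cup(W\setminus\beta).$$
Then proceed as follows.

1. If some $Q_\beta$ is infeasible, replace $Q$ by a circuit inside it and choose $W$ again. Edges of $F$ connected in $Q_\beta$ are connected in $Q$, while $f$ and $f'$ are now separated. The number of components of the circuit that meet $F$ has grown, so this happens at most $|F|$ times.
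2. If all $Q_\beta$ are feasible and $|\mathcal L|+1$ cuts were listed, test these sets. For distinct minimal cuts $\beta,\beta'$, the union $Q_\beta\cup Q_{\beta'}$ connects $u$ to $w$, and is infeasible by Lemma 1. No member of $\mathcal L$ covers two of the sets, so one is new.
3. Otherwise, all cuts have been listed. Recurse on each $H\setminus\beta$.

Each recursive call increases the number of components of $H$ that meet $F$. The recursion has depth at most $|F|$ and branching at most $|\mathcal L|$, so it takes polynomial time.

Now take $F$ with its edges in distinct trees of $S$. If $S\subseteq H$, then $S$ does not connect $u$ to $w$, so some minimal cut $\beta$ avoids $S$. Unless a test succeeds earlier, some branch therefore ends in a feasible $H\supseteq S$, which is new. ∎

### B.2 Layouts

**Definition 3.** A *layout* consists of an oriented forest $T$ on elements of $A$, whose edges need not belong to $G$, and, for each $g\in T$, two sets $P_g^-,P_g^+\in\mathcal L$ and a *region* $U_g$. Each region is empty or is a class of the common refinement of the relations $\sim_P$, for the $2|T|$ chosen sets $P$. For each $g\in T$ we require:

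- **(L1)** $P_g^-$ connects $U_g$ to the head of $g$, and $P_g^+$ connects $U_g$ to the tail of $g$. Both separate the two ends of $g$.
- **(L2)** For every $g'\ne g$, each of $P_g^-$ and $P_g^+$ puts $U_{g'}$ and both ends of $g'$ in one class.
- **(L3)** $A/P_g^-$ and $A/P_g^+$ have the same type over the nodes of $T$.

Layouts with a bounded number of edges can be listed in time polynomial in the instance and $|\mathcal L|$.

**Lemma 4.** *The regions of a layout are pairwise disjoint and contain no node.*

*Proof.* Suppose $x\in U_g$ is a node or lies in another region. In either case, using (L2) for the second, there is a node $y$ connected to $x$ by both $P_g^-$ and $P_g^+$. By (L1), $P_g^-$ connects $y$ to the head of $g$, and $P_g^+$ connects $y$ to the tail. By (L3), $P_g^-$ also connects $y$ to the tail. This contradicts (L1). ∎

A *route* for $g$ is a path in $G$ from the tail of $g$ to its head, with all inner vertices in $U_g$. By Lemma 4, choosing one route for each edge gives a subdivision of $T$.

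A *branch* of a forest is a maximal path whose inner vertices have degree two. A *prefix* of a forest $S$ is a set $R\subseteq S$ that meets each branch in a possibly empty subpath containing an end of the branch.

**Lemma 5.** *There is a constant $c$, depending only on $\Delta$ and the schema, with the following property. For every thin minimal new set $S$ and every prefix $R$, there are a layout with $|T|\le c$ and a set $T_0\subseteq T$ such that $S$ consists of one route per edge of $T$, and $R$ consists of those for $T_0$.*

*Proof.* Colour each $f\in S$ by the type of $A/P_f$ over the leaves of $S$. Since $S$ is thin, there are boundedly many colours and branches.

Cut each branch into its part in $R$ and its remaining part, and orient both. Divide each part greedily into *factors*: a factor starts at the first unused edge and ends at the last edge of that colour in the part. No later factor of the part uses that colour. So there are boundedly many factors, and each begins and ends with the same colour.

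Replace each factor by an edge $g$ between its ends. This gives $T$, and the factors in $R$ give $T_0$. If the factor has first edge $f$ and last edge $f'$, possibly equal, put $P_g^-=P_f$ and $P_g^+=P_{f'}$.

Every chosen set connects all inner vertices of the factor. Let $U_g$ be their class in the common refinement, or the empty set if there are none. Conditions (L1) and (L2) hold because $P_f$ contains $S-f$ and separates the ends of $f$.

Finally, each node is connected in $T-g$ to a leaf of $S$, possibly itself. Both $P_f$ and $P_{f'}$ connect it to that leaf. As $f$ and $f'$ have the same colour, (L3) follows. ∎

### B.3 The Exchange Lemma

Fix a layout. For $L\subseteq\bigcup_g U_g$, obtain $A\langle L\rangle$ by identifying each element of $L\cap U_g$ with the tail of $g$. Put $A[L]=A\langle L\rangle/T$. If $S$ consists of one route per edge of $T$, and $L$ is the set of their inner vertices, then $A/S=A[L]$.

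The next lemma is the only step that uses the absence of a switch.

**Lemma 6.** *Suppose $\Delta$ has no switch. Let $T_0\subseteq T$, let $X,X'\subseteq\bigcup_{g\in T_0}U_g$, and let $Y\subseteq\bigcup_{g\notin T_0}U_g$. If $A[X]$ and $A[X']$ have the same type over the nodes, then $A[X\cup Y]$ is consistent exactly when $A[X'\cup Y]$ is.*

*Proof.* By Lemma 2, it suffices to show that $A[X\cup Y]$ is consistent exactly when $A[X]\oplus A[Y]$ is. The amalgam maps to $A[X\cup Y]$, which gives one direction. Suppose now that the amalgam is consistent and $A[X\cup Y]$ is not. We construct a switch.

List the subsets $L_1,L_2,\dots$ of $X\cup Y$. Start with those contained in $X$ or in $Y$, and continue with the others by increasing size. Put
$$B_j=A\langle L_1\rangle\oplus\dots\oplus A\langle L_j\rangle .$$
For $j$ in the first group, $B_j/T$ maps to $A[X]\oplus A[Y]$ and is consistent. For the last $j$ it is inconsistent. Let $j$ be least with $B_j/T$ inconsistent.

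Then $L_j$ meets regions $U_{g_1}$ and $U_{g_2}$ with $g_1\in T_0$ and $g_2\notin T_0$. Put
$$K_i=L_j\cap U_{g_i},\qquad C=B_{j-1}\oplus A\langle L_j\setminus K\rangle,$$
where $K=K_1\cup K_2$ is taken in the last summand.

Condition (S1) holds because $C\langle K\rangle=B_j$.

For $x\in K$, the set $L_j-x$ precedes $L_j$ in the list. So $C\langle K-x\rangle$ maps to $B_{j-1}$, fixing the nodes. This gives (S2).

For (S3), fix $g\in T$. The structure $\widehat C$ is an amalgam of copies of $A$. In each copy, some region elements are identified with an end of their edge, and those from $U_g$ all use the same end. By (L1) and (L2), such a copy, taken modulo $T-g$, maps to $A/P_g^+$ if this end is the tail, and to $A/P_g^-$ if it is the head. These maps send each node to its class. Hence
$$\widehat C/(T-g)\;\to\;(A/P_g^-)\oplus(A/P_g^+).$$
The right-hand side is consistent by (L3) and Lemma 2. We have obtained a switch, a contradiction. ∎

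### B.4 Searching for Thin Forests

A *key* consists of a layout with $|T|\le c$, a set $T_0\subseteq T$, and a type $\tau$ over the nodes. A forest $R\subseteq G$ *fits* the key if it consists of one route per edge of $T_0$, and $A[X]$ has type $\tau$, where $X$ is the set of inner vertices of these routes. There are polynomially many keys, and fitting can be checked in polynomial time.

The search has three steps.

1. Start with the pool $\{\emptyset\}$. As long as some $R+e$, with $R$ in the pool and $e\in G$, fits a key that has no representative, make $R+e$ its representative and add it to the pool.
2. Test every member of the pool.
3. Take each $R$ in the pool, each $e\in G$, each key that $R+e$ fits, and each $P\in\mathcal L$. Let $X$ be the set of inner vertices of the routes of $R+e$, and put
$$Y_P=\{y : y\in U_g \text{ and } y\sim_P \mathrm{tail}(g)\text{ for some } g\in T\setminus T_0\}.$$
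Test the set of all edges of $G$ whose ends are identified in $A[X\cup Y_P]$.

Each key receives at most one representative, so the search takes polynomial time.

**Lemma 7.** *Suppose $\Delta$ has no switch, a new set exists, and all minimal new sets are thin. Then some test succeeds.*

*Proof.* Call a minimal new set *extremal* if it has the largest number of trees among minimal new sets. Choose an extremal $S$ and a prefix $R$ of $S$ in the pool so that $|S\setminus R|$ is smallest. Such pairs exist, since $\emptyset$ is in the pool. If $R=S$, Step 2 succeeds.

Otherwise, choose $e\in S\setminus R$ so that $R+e$ is a prefix. Lemma 5 gives a layout and a set $T_0$ for $S$ and $R+e$. Let $X$ and $Y$ be the inner vertices of the routes for $T_0$ and $T\setminus T_0$, respectively.

The forest $R+e$ fits the key with this layout, this $T_0$ and the type of $A[X]$. So the key has a representative $R'$ in the pool, with inner vertices $X'$. Put
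$$S'=R'\cup\big(S\setminus(R+e)\big).$$
Like $S$, the forest $S'$ is a subdivision of $T$, and $R'$ is a prefix of it. Since $A/S=A[X\cup Y]$ is consistent, Lemma 6 shows that $A/S'=A[X'\cup Y]$ is consistent.

We claim that $S'$ is covered. Otherwise it contains a minimal new set $S''$. By (L1), (L2) and closedness, $P_g^-$ contains all of $S'$ except the first edge of the route for $g$. Likewise, $P_g^+$ contains all of $S'$ except the last edge of that route. So $S''$ contains the first and last edge of every route.

If $S''$ omitted any other edge of $S'$, it would have more trees than $S$. Hence $S''=S'$, and $S'$ is extremal. But $|S'\setminus R'|=|S\setminus R|-1$, contradicting our choice. This proves the claim.

Take $P\in\mathcal L$ containing $S'$. Then $Y\subseteq Y_P$ and $A[X'\cup Y_P]\to A/P$, so $A[X'\cup Y_P]$ is consistent. By Lemma 6, so is $A[X\cup Y_P]$. The corresponding set in Step 3 is therefore feasible. It contains $S$, so it is new. ∎

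Lemmas 3 and 7, with Proposition 1(a), prove part 1 of Theorem 1.

## C Proof of Theorem 1: Lower Bound

In any switch, (S1) and (S3) make $T$ a circuit of the instance $(C\langle K\rangle,T)$. By Lemma 1, it has at most $\ell/2$ trees. Fix a switch for which **the number of trees of $T$ is largest**.

Let $\phi$ be a 3CNF formula in which each variable occurs at most four times. We construct an instance $(A,G)$ in polynomial time.

**The graph.** A *diamond* consists of two *poles* joined by internally disjoint paths, called *lanes*. Start from $T$ and replace $g_1$ and $g_2$ by *chains*. A chain alternates between single edges and diamonds, and begins and ends with a single edge.

The first chain has a diamond for each variable, with one lane per truth value. The second has a diamond for each clause, with one lane per literal. Each lane has one inner vertex that occurs in no fact, and further inner vertices specified below.

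We call the edges outside diamonds *links*. They include the remaining edges of $T$. The ends of links are *hubs*.

**The structure.** The facts of $A$ come from copies of $C$ that share the nodes of $T$.

- For each occurrence of a literal, take a *literal copy*. Insert its set $K_1$ as inner vertices on the variable lane that makes the literal false. Insert its set $K_2$ on the clause lane of the occurrence.
- For all hubs $p$ on the first chain and $q$ on the second, and each $x\in K$, take a *padding copy*. Identify its set $K_1-x$ with $p$ and its set $K_2-x$ with $q$.

In the analysis we also use *full copies* at $(p,q)$, in which all of $K_1$ is identified with $p$ and all of $K_2$ with $q$. These are not part of $A$.

**Claim 1.** *For every link $b$, the set $G-b$ is feasible, even if full copies are added to $A$.*

*Proof.* Let $g$ be the edge of $T$ from which $b$ arises. The components of $G-b$ that contain hubs correspond to those of $T-g$. In each copy, all of $K_i$ lies in the component of one end of $g_i$. The only exception is the omitted element of a padding copy, which can be mapped there too. So the quotient maps to $\widehat C/(T-g)$, and (S3) applies. ∎

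Consequently, every circuit contains all links. A diamond is *broken* in $H$ if $H$ contains none of its lanes entirely. Call $H$ *complete* if it contains all links and has no broken diamond.

**Claim 2.** *A complete maximal set exists exactly when $\phi$ is satisfiable.*

*Proof.* Given a complete feasible $H$, choose an entire lane in each diamond. The variable lanes define an assignment. If a chosen literal were false, its literal copy would give $C\langle K\rangle/T\to A/H$, contrary to (S1).

Conversely, take a satisfying assignment. Let $H$ consist of the links, the lanes of the assignment, and the lane of one true literal per clause. In every copy, some element of $K$ remains unmerged. So $A/H$ maps to the structure in (S2). Extend $H$ to a maximal set. ∎

**Claim 3.** *There is a constant $d$, independent of $\phi$, such that every maximal set that is not complete omits at most $d$ edges.*

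*Proof.* If a maximal set $H$ omits a link $b$, then $H=G-b$ by Claim 1. So assume that $H$ contains all links and has $t\ge1$ broken diamonds. If $T$ has $r$ trees, the links lie in $r+t$ components of $H$.

We have $t\le\ell$. Otherwise, after restoring a lane in one broken diamond, the links would still lie in more than $\ell$ components. The enlarged set would contain no circuit, contradicting maximality.

Call two diamonds *adjacent* if some literal copy has lane vertices in both. Diamonds have bounded size and at most four neighbours. It thus suffices to show that $H$ contains every edge of a diamond $Z$ whose distance from all broken diamonds exceeds $m$. Suppose that $H$ omits an edge $e$ of such a $Z$.

*Step 1: adding full copies makes $A/H$ inconsistent.* By maximality and (P2), $A/(H+e)$ has an inconsistent substructure $B$ with at most $m$ facts. For each of these facts, fix a preimage and a copy containing it.

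Call a class *main* if it contains a hub. Since $Z$ is not broken, $H$ and $H+e$ connect the same pairs of elements other than inner vertices of $Z$. In particular, their main classes correspond.

Divide the facts of $B$ into *pieces*, putting facts together whenever they share a non-main class, and closing transitively. Distinct pieces share only main classes. Note that a non-main class is a singleton or lies within one lane.

A piece that uses no literal copy meeting $Z$ maps to $A/H$, fixing the main classes.

Any other piece uses at most $m$ copies. They are all literal copies, and they are joined through common diamonds. Their diamonds lie within distance $m$ of $Z$, so none is broken. For each such copy, add a full copy at poles of its two diamonds. Send every lane vertex of the piece to the main class of its diamond, every node to its class, and every other element to its counterpart in the full copy. This map respects the classes of $H+e$, preserves the facts of the piece, and fixes the main classes.

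Together, these maps send $B$ into the quotient by $H$ of $A$ with finitely many full copies. That quotient is therefore inconsistent.

*Step 2: a switch with more trees.* Add these full copies one at a time. We obtain a structure $A'$ such that $A'/H$ is consistent, but becomes inconsistent with one further full copy, at some $(p,q)$.

Let $T'$ be the set of links, and put
$$C'=(A'\oplus C)/(H\setminus T'),$$
where the amalgam is over the nodes of $T$. On $C'$, the links form a forest with $r+t$ trees. Let $g_1'$ be a link of the first chain with tail $p$, and $g_2'$ a link of the second chain with tail $q$. Take $K_1,K_2$ in the new copy of $C$. We check that this is a switch.

- (S1) holds by the choice of $A'$ and $(p,q)$.
- For (S2), each $C'\langle K-x\rangle/T'$ maps to $A'/H$, fixing the nodes of $T'$. Indeed, the new copy can be sent to the padding copy for $p$, $q$ and $x$.
- For (S3), $\widehat{C'}/(T'-b)$ maps to the quotient by $G-b$ of $A$ with full copies added. That quotient is consistent by Claim 1.

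Since $r+t>r$, this contradicts the choice of the original switch. ∎

By Claim 3, we can compute the list $\mathcal L_\phi$ of all maximal sets that are not complete, by trying every way to omit at most $d$ edges. By Claim 2, this list misses a maximal set exactly when $\phi$ is satisfiable. Proposition 1(b) now gives NP-hardness of $\mathrm{More}(\Sigma_\Delta)$.

Finally, suppose an output-polynomial algorithm exists. Run it for the time allowed by an output of $|\mathcal L_\phi|$ solutions. It halts within that time with exactly this list if and only if $\phi$ is unsatisfiable. Hence P = NP. This proves part 2. ∎

## D Remaining Proofs of Section 4

**Proof of Theorem 1, part 3.** Given a switch, contract all edges of $T$ other than $g_1,g_2$. Former nodes that lie on neither remaining edge are no longer shared in amalgams. By (P1), the result is still a switch.

Next, keep only the nodes and at most $m$ facts witnessing (S1). Every $x\in K$ occurs in these facts, as otherwise $C\langle K-x\rangle/T$ would be inconsistent. Conditions (S2) and (S3) survive the deletion.

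So if a switch exists, there is one with at most $m$ facts and $\ell+4$ elements. All such candidates can be checked. ∎

**Proof of Corollary 1.** Suppose a switch exists. Fix a violation of some $\delta$ in $C\langle K\rangle/T$, and lift the facts matching the atoms of $\delta$ to $C$. Associate *groups* of elements of $C$ with the open joins of $\delta$:

- An object join gives one group, consisting of the elements at its occurrences.
- A value join whose occurrences are all cells of one class gives one group, consisting of those cells. When merged, they share a fresh value.
- Any other value join is witnessed by a value $v$ of $C$. For each class containing some of its cells, form a group from these cells and one element $a$ of that class with $\mathsf{Val}(a,v)$ in $C$.

Every quotient of $C$ that merges each group is inconsistent. By (i), each class of $C\langle K\rangle/T$ contains at most one group. By (ii), groups have at most three elements, and at most one has three.

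By (S2), every element of $K$ lies in a group. So the class of $g_i$ contains a group $\Gamma_i\supseteq K_i$.

Keep $K_{3-i}$ at the tail of its edge. By (S3), deleting $g_i$ splits $\Gamma_i$, whichever end of $g_i$ receives $K_i$. Hence $\Gamma_i\setminus K_i$ has an element on each side of $g_i$, and $|\Gamma_i|=3$.

It follows that $\Gamma_1=\Gamma_2=\{x_1,x_2,y\}$, where $K_i=\{x_i\}$ and $y$ is a node. Then $g_1$ separates $g_2$ from $y$, and $g_2$ separates $g_1$ from $y$, all within one tree. This is impossible.

Inequalities between closed variables can be replaced by stored relations of quadratic size. This changes neither the solutions nor the open joins. ∎

**Proof of Corollary 3.** Once the lower layers are fixed, layer $i$ is an instance for $\Delta_i$. Enlarging one layer preserves all derivations in higher layers and does not affect the constraints of other layers. Hence a solution is maximal exactly when each layer is a maximal set of its instance.

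A first solution, if there is one, is found greedily. Given a nonempty list, consider each listed solution and each layer $i$. Run the algorithm of Appendix B on layer $i$, using the listed solutions that agree with the chosen one below $i$. If it finds a further maximal set, complete the higher layers greedily.

If a maximal solution is missing, take a listed solution that agrees with it on as many initial layers as possible. The call for the next layer succeeds. ∎

**Proof of Theorem 2.** Suppose $\Delta$ is inert. If $D$ is inconsistent, there is no solution. Otherwise, applying all rules exhaustively gives a solution that contains every other.

Now suppose $B$ is consistent but becomes inconsistent when $s$ and $t$ are identified. Extend $\Sigma_\Delta$ by a table of conditional pairs and a soft rule expressing: *if $a$ and $b$ are merged, then $x$ and $y$ may be merged*. For objects, the rule is
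$$\exists z.\,\mathit{If}(z,z,x,y)\dashrightarrow\mathsf{EqO}(x,y).$$
For cells, the table holds four keys of auxiliary tuples, and the condition is a value join between the first two.

Let $\phi$ be a 3CNF formula with $n$ variables and $k$ clauses. Add to $B$ new elements $u,x_1,\dots,x_n,c_0,\dots,c_k$ of the sort of $s$, occurring in no fact. Add static soft edges $sx_i$ and $x_iu$. Associate the first with the positive literal of variable $i$, and the second with its negative literal. Then add the following conditional pairs:

- $(c_{j-1},c_j)$, enabled by the merge associated with any literal of clause $j$;
- $(u,t)$, enabled by the merge of $c_0$ and $c_k$.

Encode this as in Proposition 1(b). Until $u$ and $t$ are merged, the value joins test exactly the intended merges, because the new elements hold only fresh values.

Merging every available pair except $(u,t)$ gives a solution. It is maximal, since adding $(u,t)$ would identify $s$ and $t$. It also contains every solution that separates $u$ from $t$.

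Any other maximal solution merges $u$ and $t$. Just before that merge, every clause has a literal whose associated pair is merged. By consistency, no $x_i$ is merged with both $s$ and $u$. Thus $\phi$ is satisfiable.

Conversely, the merges associated with a satisfying assignment enable $(u,t)$, and performing that merge keeps $s$ and $t$ apart. The resulting solution extends to a second maximal solution. ∎
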